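\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defined}{\triangleq}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\TV}{\mathrm{D}_{\mathrm{TV}}}
\newcommand{\Dl}{\mathrm{D}_{\lambda}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Generalization Bounds for Multi-Pass Iterative Algorithms\\
with Arbitrary Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

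\begin{document}
\maketitle

\begin{abstract}
A noisy iterative algorithm can reuse its training set only for so long before
it overfits. We determine how this depends on the distribution of the noise. For
every noise distribution, in every dimension and for any number of passes, we
bound the generalization gap by the information that a \emph{Gaussian} input
carries across the additive noise channel, at a power set by the gradient
variance. A lower bound for full-batch training matches this up to a constant for
Gaussian, Laplace, uniform and many other noises. With $n$ samples and a fixed
noise with independent coordinates, order $n^2$ steps are safe if and only if the
noise has finite Fisher information. Uniform noise and stochastic rounding allow
order $n^{3/2}$ steps, and every exponent in $(1,2]$ occurs. For Poisson-sampled
mini-batches, we characterize the worst-case gap over independent data up to
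universal constants, with no assumption on the noise. The answer is an
$f$-information that interpolates between total variation and $\chi^2$.
\end{abstract}

\section{Introduction}

A learner receives a data set $S=(Z_1,\dots,Z_n)$ of i.i.d.\ points from an
unknown distribution $\mu$. It wants a model $w$ with small population risk
$L_\mu(w)$, but it only has access to the empirical risk $L_S(w)$:
\[
 L_\mu(w)\defined\E[\ell(w,Z)],\qquad
 L_S(w)\defined\frac1n\sum_{i=1}^n\ell(w,Z_i).
\]
We study learners that start from a point $W_0\in\mathcal W\subseteq\R^d$, chosen
independently of the data, and run
\begin{equation}\label{eq:alg}
 W_t=\mathsf{Proj}_{\mathcal W}\Big(W_{t-1}
 -\frac{\eta_t}{b_t}\sum_{i\in\mathcal B_t}g_t(W_{t-1},Z_i)+m_tN_t\Big),
 \qquad t=1,\dots,T.
\end{equation}
Here $\eta_t$ is a step size, $\mathcal B_t$ is a mini-batch of size $b_t$, $g_t$
is an update direction such as the gradient of a surrogate loss, and $m_tN_t$ is
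independent noise. The output $W$ may be any function of $(W_0,\dots,W_T)$. The
quantity of interest is the expected generalization gap
\[
 \gen\defined\E[L_\mu(W)-L_S(W)].
\]

\citet{wgc} viewed each step of \eqref{eq:alg} as one use of an additive noise
channel. They obtained three distribution-dependent bounds, from total variation,
KL-divergence and $\chi^2$-divergence. These hold for general noise, provided that
each data point is used only once. For repeated use, their analysis needs the
chain rule for mutual information and covers Gaussian noise. The obstacle is
visible for uniform noise. The KL-divergence between two of its shifts is
infinite, and summing total variation over the steps gives a trivial bound after
$O(n)$ steps. This leaves a basic question open. \emph{Which property of the noise
decides how long a training set can be reused?}

Our answer is a capacity of the noise channel. Let $\sC(p)$ be the supremum of the
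mutual information across $x\mapsto x+N$ over Gaussian inputs of power below $p$.
For full-batch training with gradient variance at most $v$ and a loss in $[0,1]$,
Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:headline}
 |\gen|\le\sqrt{\frac{12\,T}{n}\;\sC\Big(\frac{\eta^2v}{m^2n}\Big)}.
\end{equation}
Nothing is assumed about the noise, and no convexity or smoothness is needed. The
Gaussian input represents the fluctuation that the averaged gradient would have if
the data were redrawn at every step. The data are never redrawn, and the gradients
are chosen adaptively, yet the bound is the same up to a constant.

Theorem~\ref{thm:lower} is a converse, and it holds already for the last iterate.
It matches the upper bound up to a constant whenever $\sC(p)$ behaves like a power
of $p$ and the gap is above an explicit floor. It follows that, for a fixed noise
with i.i.d.\ coordinates, the number of safe steps is of order $n^2$ exactly when
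the Fisher information is finite. For uniform noise it is of order $n^{3/2}$,
although the trajectory stops being stable in total variation after order $n$
steps. Stochastic rounding is uniform noise followed by projection onto a grid, so
the result also covers low-precision training.

Random mini-batches give further protection. For Poisson sampling,
Theorem~\ref{thm:random} determines the worst-case gap over independent data, up
to universal constants, for \emph{every} noise distribution, dimension and number
of steps. The formula involves a single channel use and an $f$-information whose
$f$ is the Huber function. Its two extremes are the total variation and $\chi^2$
informations of \citet{wgc}. For uniform noise and batch size $b$, the number of
safe steps becomes $n^2/\sqrt b$ up to a logarithm.

Two properties of additive noise channels give \eqref{eq:headline}
(Section~\ref{sec:channels}). First, adaptive measurements of one hidden sign
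vector reveal at most twice as much as the same measurements of fresh sign
vectors. Second, a sum of vectors with random signs is at most twice as
informative as the Gaussian with the same covariance. Both hold for arbitrary
noise. Theorem~\ref{thm:random} and the lower bounds rest on a two-sided
substitute for the missing chain rule of total variation (Lemma~\ref{lem:chain}).

\subsection{Related Works}

Multi-pass bounds for Gaussian noise were proved by \citet{pensia}, \citet{mou},
\citet{negrea}, \citet{li}, \citet{haghifam} and \citet{wgc}. The closest proof
idea is that of \citet{negrea}, who forecast the gradient from a random subset of
the data. We use such a forecast inside the supersample construction of
\citet{sz}, where its error has exactly the law of a fresh sum of random signs.
\citet{issa} treat general noise through maximal leakage. Their cost per step
depends on the size of the update and does not decrease with $n$. \citet{luo}
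analyze a modified gradient method that rounds the error of a subset forecast.
\citet{shin} study stochastic rounding for convex losses through uniform
stability. To our knowledge, no earlier result gives matching multi-pass bounds as
a function of the noise distribution.

In adaptive data analysis, Gaussian or Laplace noise supports about $n^2$ queries
\citep{bassily,fs}, as does suitably smooth bounded noise \citep{dagan}. No
mechanism does better in general \citep{su}, and deterministic mechanisms support
only $\tilde O(n)$ queries \citep{cohen}. Our results place additive noise
distributions between these two extremes. \citet{blanc} showed that subsampling
protects queries with few possible answers. Our upper bounds for random
mini-batches use leave-one-out comparisons, as he and \citet{fs} do. Our lower
bounds use correlation tests in the style of tracing attacks \citep{dssuv}, and the
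link between total variation and generalization noted by \citet{alab}.

Lemma~\ref{lem:feedback} is an analogue, for arbitrary noise, of the theorem that
feedback at most doubles the sum capacity of a Gaussian multiple-access channel
\citep{thomas}. \citet{zamir} bound the \emph{additive} loss from using a Gaussian
input. We need a multiplicative comparison because our capacities tend to zero.
The quantity $\sJ$ below is a smoothed Fisher information, which also governs
finite-sample location estimation \citep{glpv}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and
$[n]=\{1,\dots,n\}$. The letter $G$ denotes a standard Gaussian vector, and
$\varepsilon_1,\varepsilon_2,\dots$ denote independent uniform signs. We write
$Z_i'$ for a copy of $Z_i$ that is independent of everything else. Total variation
is $\TV(P,Q)=\sup_F|P(F)-Q(F)|$. The Fisher information of a real random variable
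with absolutely continuous density $q$ is $\sF=\int (q')^2/q$. For all other laws
$\sF=\infty$. All spaces are standard Borel and all maps are measurable.

\subsection{Conditional Mutual Information}

Let $\tilde Z=(\tilde Z_{i,\pm1})_{i\in[n]}$ consist of $2n$ independent draws from
$\mu$. Let $\sigma$ be uniform on $\{\pm1\}^n$ and independent of $\tilde Z$. We may
take $Z_i=\tilde Z_{i,\sigma_i}$ and $Z_i'=\tilde Z_{i,-\sigma_i}$.

\begin{lemma}[\citealp{sz}]\label{lem:cmi}
If $\ell$ takes values in $[0,1]$, then
$|\gen|\le\sqrt{2I(W;\sigma\mid\tilde Z)/n}$.
\end{lemma}

\subsection{A Chain Rule for Total Variation}

For $\lambda>0$, the Huber function is
\[
 h_\lambda(x)\defined\max_{|u|\le1}\Big(ux-\frac\lambda2u^2\Big)
 =\begin{cases}x^2/(2\lambda),&|x|\le\lambda,\\ |x|-\lambda/2,&|x|>\lambda.\end{cases}
\]
The $f$-divergence with $f(x)=h_\lambda(x-1)$ can be written as
\begin{equation}\label{eq:var}
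 \Dl(P\|Q)\defined\sup_{|u|\le1}\Big\{\E_P[u]-\E_Q[u]-\frac\lambda2\E_Q[u^2]\Big\},
\end{equation}
where $u$ ranges over functions. It is jointly convex, and it equals
$\E_Q[h_\lambda(dP/dQ-1)]$ when $P\ll Q$. The associated $f$-information is
$I_\lambda(X;Y)\defined\Dl(P_{X,Y}\|P_X\otimes P_Y)$.

The next lemma shows that sums of $\Dl$ decide whether total variation reaches
order $\lambda$. It is in the spirit of classical first-moment estimates for
martingales and independent sums \citep{davis,klass}.

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(i)] Let $P,Q$ be laws of $(Y_0,\dots,Y_T)$ that agree on $Y_0$. Let
$P_t,Q_t$ be the conditional laws of $Y_t$ given the past, and suppose
$P_t\ll Q_t$. For every $\lambda>0$,
\[
 \TV(P,Q)\le\frac\lambda2+4\sum_{t=1}^T\E_Q\big[\Dl(P_t\|Q_t)\big].
\]
\item[(ii)] For any laws $P,Q$ and any $\lambda\in(0,1]$,
\[
 \TV(P^{\otimes T},Q^{\otimes T})\ge\frac1{15}\min\big\{\lambda,\;3T\,\Dl(P\|Q)\big\}.
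\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

\section{Properties of Additive Noise Channels}\label{sec:channels}

Let $N$ be any random vector. For an input $X$ independent of $N$, write
\[
 \sI(X)\defined I(X;X+N).
\]
This quantity is concave in the law of $X$ and is unchanged when $X$ is
translated. For independent $X,X'$, the chain rule and data processing give the
familiar inequalities \citep[cf.][]{madiman}
\begin{equation}\label{eq:sub}
 \sI(X)\le\sI(X+X')=\sI(X)+I(X';X+X'+N)\le\sI(X)+\sI(X').
\end{equation}

The first property removes adaptivity.

\begin{lemma}\label{lem:feedback}
Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $N_1,\dots,N_T$ be independent
copies of $N$, independent of $\sigma$. Suppose that
$Y_t=\sum_i\sigma_ia_{t,i}+N_t$, where the vectors $a_{t,i}$ are functions of
$Y^{t-1}=(Y_1,\dots,Y_{t-1})$. Then
\[
 I(\sigma;Y^T)\le2\sum_{t=1}^T\E\Big[\sI\Big(\sum_i\varepsilon_ia_{t,i}\Big)\Big],
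\]
where $\sI$ is evaluated with the vectors $a_{t,i}$ held fixed.
\end{lemma}
\begin{proof}
For a fixed set $A\subseteq[n]$, independence of the signs gives
\[
 I(\sigma;Y^T\mid\sigma_A)
 =\sum_{i\notin A}I(\sigma_i;Y^T,\sigma_{<i},\sigma_A)
 \ge\sum_{i\notin A}I(\sigma_i;Y^T\mid\sigma_{<i}).
\]
Now let $A$ be a uniformly random subset, independent of everything else.
Averaging over $A$ and applying the chain rule in time,
\begin{equation}\label{eq:half}
 \tfrac12I(\sigma;Y^T)\le I(\sigma;Y^T\mid\sigma_A,A)
 =\sum_{t=1}^TI(\sigma;Y_t\mid\sigma_A,A,Y^{t-1}).
\end{equation}
Set $\varepsilon_i=-\sigma_i$ for $i\in A$ and $\varepsilon_i=\sigma_i$ otherwise.
In the $t$-th term of \eqref{eq:half} we may replace $Y_t$ by
\[
 \hat Y_t\defined Y_t-2\sum_{i\in A}\sigma_ia_{t,i}=\sum_i\varepsilon_ia_{t,i}+N_t,
\]
because the subtracted vector is known under the conditioning. Since $A$ is
independent of $(\sigma,Y^{t-1})$, the vector $\varepsilon$ is uniform on
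$\{\pm1\}^n$ given $Y^{t-1}$. This holds whatever the conditional law of $\sigma$
may be. Also $N_t$ is independent of $(\sigma,A,Y^{t-1})$. Hence the $t$-th term
is at most
$I(\sigma,A;\hat Y_t\mid Y^{t-1})=\E[\sI(\sum_i\varepsilon_ia_{t,i})]$.
\end{proof}

The second property replaces signs by Gaussians. A central limit theorem would not
suffice, since the dimension may exceed $n$ and the noise may be irregular. We
instead extract a Bernoulli part from a Gaussian, a device used for local limit
theorems by \citet{mcdonald}.

\begin{lemma}\label{lem:gauss}
For any fixed vectors $a_1,\dots,a_n$ and independent standard Gaussians $G_i$,
\[
 \sI\Big(\sum_i\varepsilon_ia_i\Big)\le2\,\sI\Big(\sum_iG_ia_i\Big).
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be the standard Gaussian density. The measure with density
$2\varphi(1+|u|)$ on $(-1,1)$ has mass $4\Pr(1<G_1<2)>1/2$. Adding a uniform sign
turns it into the measure with density $\varphi(1+||x|-1|)\le\varphi(x)$ on
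$(-2,2)$. After scaling its mass down to $1/2$, we can therefore write
\[
 G_i=U_i+B_i\varepsilon_i,
\]
where the pairs $(U_i,B_i)$ are i.i.d., independent of $\varepsilon$, and
$B_i\sim\mathrm{Bernoulli}(1/2)$. Let $A=\{i:B_i=1\}$. Concavity and translation
invariance give $\sI(\sum_iG_ia_i)\ge\E_A[\sI(\sum_{i\in A}\varepsilon_ia_i)]$. For
fixed $A$, the chain rule and data processing give
\[
 \sI\Big(\sum_{i\in A}\varepsilon_ia_i\Big)
 =\sum_{i\in A}I\Big(\varepsilon_i;\sum_{j\in A,\,j\ge i}\varepsilon_ja_j+N\Big)
 \ge\sum_{i\in A}I\Big(\varepsilon_i;\sum_{j\ge i}\varepsilon_ja_j+N\Big).
\]
The right side has expectation $\frac12\sI(\sum_i\varepsilon_ia_i)$.
\end{proof}

We are thus led to Gaussian inputs. For a positive definite matrix $\Sigma$, let
\[
 j(\Sigma)\defined\E\big\|\E[G\mid\Sigma^{1/2}G+N]\big\|^2 .
\]
For $p>0$ define
\begin{equation}\label{eq:CJ}
 \sC(p)\defined\sup_{\Sigma\succ0,\ \tr\Sigma<p}\sI(\Sigma^{1/2}G),\qquad
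 \sJ(p)\defined\sup_{\Sigma\succ0,\ \tr\Sigma<p}j(\Sigma),
\end{equation}
and set $\sC(0)=0$. In one dimension $j(s^2)=s^2\,\sF(N+sG)$. For every positive
semidefinite $\Sigma$,
\begin{equation}\label{eq:linear}
 \sI(\Sigma^{1/2}G)\le\Big(1+\frac{\tr\Sigma}{p}\Big)\sC(p).
\end{equation}
To see this, add a small multiple of the identity to $\Sigma$, split the resulting
Gaussian into $1+\lfloor\tr\Sigma/p\rfloor$ i.i.d.\ summands, and apply
\eqref{eq:sub}.

Our upper bound uses $\sC$ and our lower bound uses $\sJ$. The third property
compares them. When $\sC(p)<\infty$, let $\Lambda(p)$ be the least integer $l\ge1$
with $\sC(2^{-l}p)\le\sC(p)/2$, or $\infty$ if there is none.

\begin{lemma}\label{lem:CJ}
For every noise distribution, $\sJ(p)\le2\sC(p)$ and
$\sC(2p)\le\sC(p)+\sJ(p)/2$. If $\sC(p)<\infty$, then
$\sJ(p)\ge\sC(p)/\Lambda(p)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:CJ}.
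\end{proof}

\begin{remark}\label{rem:Lambda}
Let $p\le1$. If $\sC(p)\asymp p^\kappa$ for some $\kappa>0$, then
$\Lambda(p)=O(1)$. Table~\ref{tab} gives examples. If we only know that
$\sC(p)=O(p^\kappa)$, then $\Lambda(p)=O(\log(2/p))$, because \eqref{eq:linear}
implies $\sC(p)\ge p\,\sC(1)/2$.
\end{remark}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
\toprule
Noise in each coordinate & $\sC(p)$ and $\sJ(p)$ & Squared worst-case gap & Safe steps\\
\midrule
$\sF(N)<\infty$ (e.g., Gaussian, Laplace) & $p$ & $\rho^2T/n^2$ & $n^2$\\
Uniform on $[-\frac12,\frac12]$ & $\sqrt p$ & $\rho\sqrt d\,T/n^{3/2}$ & $n^{3/2}$\\
Gamma with shape $\alpha\in(0,2)$ & $p^{\alpha/2}$ &
 $\rho^\alpha d^{1-\alpha/2}T/n^{1+\alpha/2}$ & $n^{1+\alpha/2}$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for $p\le1$, with constants that depend only on the
noise. The second column is proved in Appendix~\ref{app:table}. The third follows
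from Theorem~\ref{thm:lower}, with $\rho=\eta\sqrt v/m$ and $p=\rho^2/(nd)$. It is
valid when the entry lies between a large multiple of $\log(2dT)/n$ and $1$. The
last column holds $d$ and $\rho$ fixed.}
\label{tab}
\end{table}

\section{Generalization Bounds for Multi-Pass Algorithms}\label{sec:bounds}

We first bound the gap for an arbitrary schedule of mini-batches. We then prove a
converse for full batches, and finally treat random mini-batches. The following
assumptions are used throughout.

\begin{assumption}[Bounded Loss]
The loss $\ell$ takes values in $[0,1]$. It need not be related to the update
directions $g_t$.
\end{assumption}

\begin{assumption}[Independent Noise]
The vectors $N_t$ are i.i.d. Each consists of $r$ independent copies of a random
vector $N\in\R^k$, where $d=rk$. The data, the noise and the tuple
$(W_0,\mathcal B_1,\dots,\mathcal B_T)$ are mutually independent.
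\end{assumption}

The choice $r=1$ allows any noise on $\R^d$, while $k=1$ describes independent
coordinates. From now on $\sC$, $\sJ$ and $\Lambda$ refer to one block $N$.

\subsection{An Upper Bound for Every Noise Distribution}

We measure the gradient variance at step $t$ by
\[
 V_t\defined\frac1{2b_t}\,\E\sum_{i\in\mathcal B_t}
 \big\|g_t(W_{t-1},Z_i)-g_t(W_{t-1},Z_i')\big\|^2 .
\]
During a first pass, this is the expected variance of $g_t(W_{t-1},Z)$ given
$W_{t-1}$. At any step it can be estimated with held-out points. If
$\|g_t\|\le K$, then $V_t\le2K^2$.

\begin{theorem}\label{thm:upper}
For every noise distribution and every schedule of mini-batches,
\[
 |\gen|\le\sqrt{\frac{12\,r}{n}\sum_{t=1}^T\sC(p_t)},
 \qquad\text{where }p_t\defined\frac{\eta_t^2V_t}{m_t^2\,b_t\,r}.
\]
\end{theorem}
\begin{proof}
Condition on $\tilde Z$, $W_0$ and the mini-batches, all of which are independent
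of $\sigma$. Put
\[
 a_{t,i}=-\frac{\eta_t}{2m_tb_t}
 \big(g_t(W_{t-1},\tilde Z_{i,1})-g_t(W_{t-1},\tilde Z_{i,-1})\big)
 \,\ind\{i\in\mathcal B_t\}.
\]
The argument of the projection in \eqref{eq:alg} is a function of $W_{t-1}$ plus
$m_tY_t$, where $Y_t=\sum_i\sigma_ia_{t,i}+N_t$. By induction, $W_t$ is a function
of $Y^t$. Let $\Sigma_t=\sum_ia_{t,i}a_{t,i}^\top$. Lemmas~\ref{lem:feedback}
and~\ref{lem:gauss}, applied to the full noise vector, give
\begin{equation}\label{eq:cov}
 I(W;\sigma\mid\tilde Z)\le4\sum_{t=1}^T
 I\big(G;\Sigma_t^{1/2}G+N_t\mid\Sigma_t\big).
\end{equation}
Since the noise blocks are independent, the information across the channel is at
most the sum of the informations across its blocks. We apply \eqref{eq:linear} to
each diagonal block of $\Sigma_t$ and use $\E[\tr\Sigma_t]=rp_t/2$. The $t$-th term
of the sum in \eqref{eq:cov} is then at most $\frac32r\,\sC(p_t)$. It vanishes if
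$p_t=0$. Lemma~\ref{lem:cmi} completes the proof.
\end{proof}

\begin{remark}
The proof only needs the state of the algorithm to be a function of the past noisy
updates. It therefore also covers momentum and adaptive preconditioning applied to
the noisy gradient. Inequality \eqref{eq:cov} is a finer bound that retains the
gradient covariance.
\end{remark}

\subsection{A Matching Lower Bound}

Take full batches, with $\eta_t=\eta$ and $m_t=m$. Let $\sG(n,T)$ be the supremum
of $|\gen|$ over all data distributions, losses, domains, update directions and
outputs such that $V_t\le v$ for every $t$.

\begin{theorem}\label{thm:lower}
Let $p=\eta^2v/(m^2nr)$ and $\tau=3k+8\log(rT)$. If $rT\,\sJ(p)>2\tau$ and
$n\ge16\tau$, then
\[
 \frac1{52}\min\bigg\{1,\sqrt{\frac{rT\,\sJ(p)}{n}}\bigg\}
 \le\sG(n,T)\le
 \min\bigg\{1,\sqrt{\frac{12\,rT\,\sC(p)}{n}}\bigg\}.
\]
The lower bound still holds if the supremum is restricted to the last iterate
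$W=W_T$ and to one time-independent direction $g$, where $g(\cdot,z)$ is almost
everywhere the gradient of a piecewise quadratic function.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By Lemma~\ref{lem:CJ}, the two sides differ by at most a universal constant times
$\sqrt{\Lambda(p)}$. Remark~\ref{rem:Lambda} shows that this factor is bounded for
power laws, and is $O(\sqrt{\log(2/p)})$ whenever $\sC$ is H\"older continuous at
zero. We do not claim that the bounds match for noise without such regularity. The
side conditions ask that the gap be above order $\sqrt{\tau/n}$. For independent
coordinates, $\tau$ grows only logarithmically with $d$.

\subsection{Random Mini-Batches}

Theorem~\ref{thm:upper} takes no advantage of randomness in the mini-batches. We
now consider Poisson sampling, as in differentially private SGD \citep{abadi}. At
every step, each index enters $\mathcal B_t$ independently with probability
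$\gamma=b/n\le1/2$, and the sum in \eqref{eq:alg} is divided by $b$. The
mini-batches are independent of $W_0$. We take $\eta_t=\eta$ and $m_t=m$, and
require $g_t$ to take values in a given set $\mathcal G\ni0$, such as a clipping
ball.

In this subsection the data points are independent but may have different
distributions, as happens in federated learning. The gap is then
$\gen=\frac1n\sum_i\E[\ell(W,Z_i')-\ell(W,Z_i)]$. Let $\sG_\gamma(n,T)$ be the
supremum of $|\gen|$ over all such problems. A single step is the channel
\begin{equation}\label{eq:mac}
 Y=N_1-\frac{\eta}{mb}\sum_{i=1}^nB_iX_i,\qquad
 B_i\overset{\text{i.i.d.}}{\sim}\mathrm{Bernoulli}(\gamma).
\end{equation}
Define
\[
 \sH(\lambda)\defined\sup\frac1n\sum_{i=1}^nI_\lambda(X_i;Y),
\]
where the supremum is over independent inputs $X_1,\dots,X_n$ with values in
$\mathcal G$.

\begin{theorem}\label{thm:random}
Let $\Gamma\defined\min\{1,\inf_{\lambda>0}(\lambda+T\,\sH(\lambda))\}$. For every
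noise distribution, every $\mathcal G\ni0$, and all $d,n,T$ and $\gamma\le1/2$,
\[
 \frac{\Gamma}{30}\le\sG_\gamma(n,T)\le72\,\Gamma .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

\begin{remark}
Letting $\lambda\to0$ gives a bound that adds up the total variation information
of the steps, as in the single-pass analysis of \citet{wgc}. The inequality
$I_\lambda\le\chi^2/(2\lambda)$ gives a bound that grows like $\sqrt T$.
Theorem~\ref{thm:random} identifies the correct interpolation between them. Its
lower bound uses updates that do not depend on $w$. Hence adaptivity, including any
effect of non-convexity, changes the worst case by at most a constant factor. The
hard instance is i.i.d.\ whenever i.i.d.\ inputs are near-optimal in
$\sH(\lambda)$.
\end{remark}

\section{Applications}\label{sec:apps}

We now take $k=1$, so that the noise has i.i.d.\ coordinates.

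\subsection{Which Noise Allows Quadratically Many Steps?}

Gaussian and Laplace noise allow order $n^2$ full-batch steps, a fact usually
derived from differential privacy. We can identify all noise distributions with
this property. Fix $d,\eta,m,v$ and the law of $N$. Let $T^*(n)$ be the least $T$
with $\sG(n,T)\ge1/52$.

\begin{proposition}\label{prop:fisher}
If $\sF(N)<\infty$, then $T^*(n)=\Theta(n^2)$. If $\sF(N)=\infty$, then
$T^*(n)=o(n^2)$. Uniform noise has $T^*(n)=\Theta(n^{3/2})$, and Gamma noise with
shape $\alpha\in(0,2)$ has $T^*(n)=\Theta(n^{1+\alpha/2})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fisher}.
\end{proof}

\subsection{Low-Precision Training}

Stochastic rounding \citep{gupta} keeps the weights on the grid
$(\Delta\mathbb Z)^d$. After each update, every coordinate is rounded to one of its
two neighboring grid points, independently and without bias. This is exactly
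\eqref{eq:alg} with $\mathcal W=(\Delta\mathbb Z)^d$, $m_t=\Delta$, and $N$ uniform
on $[-\frac12,\frac12]$.

\begin{proposition}\label{prop:round}
For any update directions and any schedule of mini-batches, training with
stochastic rounding satisfies
\[
 |\gen|\le\bigg(\frac{24}{n\Delta}\sum_{t=1}^T\eta_t\sqrt{\frac{d\,V_t}{b_t}}\bigg)^{1/2}.
\]
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $r=d$ and the bound $\sC(p)\le2\sqrt p$ from
Appendix~\ref{app:table}.
\end{proof}

\begin{remark}
Stability of the trajectory cannot give this result. Take $d=1$, full batches and
$g(w,z)=z\in\{0,1\}$, and start on the grid. On the all-zero data set the weight
never moves. If one point is changed to $1$, the weight moves with probability
$1-(1-\eta/(n\Delta))^T$, for $\eta\le n\Delta$. For fixed $\eta/\Delta$ and
$n\ll T\ll n^{3/2}$, the two trajectory laws are therefore almost singular, and no
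useful differential privacy guarantee holds. In the same range,
Proposition~\ref{prop:round} shows that the gap tends to zero for all uniformly
bounded updates and all data distributions.
\end{remark}

\subsection{The Effect of Batch Size}

With Gaussian noise that is large compared with the contribution of one point, the
known $\sqrt T/n$ bounds for random mini-batches do not depend on the batch size
\citep{li}. With uniform noise, small random batches are polynomially safer than
large ones.

\begin{proposition}\label{prop:batch}
Let $d=1$, $\mathcal G=[-K,K]$, and let $N$ be uniform on $[-\frac12,\frac12]$. Put
$\rho=\eta K/m$. Suppose that $1\le b\le n/2$ and $1/T\le\rho/\sqrt b\le1/4$. Then,
for a universal constant $c$,
\[
 \frac1{30}\min\bigg\{1,\frac{\sqrt{\rho T}\,b^{1/4}}{n}\bigg\}
 \le\sG_\gamma(n,T)\le c\,\frac{\sqrt{\rho T\log n}\;b^{1/4}}{n}.
\]
The lower bound is attained with i.i.d.\ data and stochastic rounding, and it also
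holds for $b=n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:batch}.
\end{proof}

\section{Conclusion}

The cost of reusing data in a noisy iterative algorithm can be read from a single
use of its noise channel. For full batches, the relevant quantity is the
information carried by a Gaussian input at the scale of the sampling fluctuation.
For Poisson-sampled mini-batches, it is a Huber $f$-information. Our lower bounds
are worst-case statements on an unbounded domain, so smooth losses or a small
domain may allow better bounds for the last iterate. Two questions remain open.
One is the exact role of the factor $\Lambda(p)$ for very irregular noise. The
other is whether the lower bound in Theorem~\ref{thm:random} can always be attained
with identically distributed data.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

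(i) Let $\xi_t=dP_t/dQ_t-1$ and $M_t=\prod_{s\le t}(1+\xi_s)$. Under $Q$, the
process $M$ is a martingale, and $\TV(P,Q)=\E_Q[(1-M_T)_+]$. Let $\bar M$ be $M$
stopped when it first exceeds $2$. Pointwise,
\[
 (1-M_T)_+\le|\bar M_T-1|\le\lambda/2+h_\lambda(\bar M_T-1).
\]
Since $|h_\lambda'(x+y)-h_\lambda'(x)|\le\min\{2,|y|/\lambda\}$, integration gives
\[
 h_\lambda(x+y)\le h_\lambda(x)+h_\lambda'(x)y+4h_\lambda(y/2).
\]
Apply this with $x=\bar M_{t-1}-1$ and $y=\bar M_t-\bar M_{t-1}$. The linear term
has mean zero, and $|y|\le2|\xi_t|$. Summing over $t$ yields
$\E_Q[h_\lambda(\bar M_T-1)]\le4\sum_t\E_Q[h_\lambda(\xi_t)]$, which proves (i).

\medskip
(ii) Let $u$ be the function $(dP/dQ-1)/\lambda$ clipped to $[-1,1]$, with $u=1$
on the singular part of $P$. It attains the supremum in \eqref{eq:var} and has the
sign of $P-Q$. Thus
\[
 \delta\defined\int u\,d(P-Q)=\int|u|\,d|P-Q|
\]
satisfies $\delta\ge\Dl(P\|Q)$ and $\delta\ge\lambda\E_Q[u^2]$. We may assume
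$\delta>0$. Let $\bar u=\E_Q[u]$, and set $z=\E_P[e^{\mathrm i(u-\bar u)}]$ and
$w=\E_Q[e^{\mathrm i(u-\bar u)}]$. Then
$|w-1|\le\frac12\E_Q[u^2]\le\delta/(2\lambda)$. Also
$|z-w|=|\int(e^{\mathrm iu}-1)\,d(P-Q)|$, so
\[
 \delta\sin1\le\int\sin u\;d(P-Q)\le|z-w|\le\delta .
\]
Hence $z$ and $w$ lie in the unit disc, within $3\delta/(2\lambda)$ of $1$. Put
$l=\min\{T,1+\lfloor\lambda/(3\delta)\rfloor\}$. Each product $z^aw^{l-1-a}$ with
$0\le a<l$ is within $1/2$ of $1$. Therefore
\[
 2\TV(P^{\otimes T},Q^{\otimes T})\ge|z^l-w^l|
 =|z-w|\,\Big|\sum_{a=0}^{l-1}z^aw^{l-1-a}\Big|\ge\frac{l\delta\sin1}{2}.
\]
Finally, $l\delta\ge\min\{T\delta,\lambda/3\}$ and $\sin1>4/5$. \qed

\section{Proofs for Section~\ref{sec:channels}}

\subsection{Proof of Lemma~\ref{lem:CJ}}\label{app:CJ}

A distribution with mean $x$ has KL-divergence at least $\|x\|^2/2$ from the
standard Gaussian. Applying this to the posterior of $G$ gives
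$\sJ(p)\le2\sC(p)$.

Next fix $\Sigma\succ0$ with $\tr\Sigma<p$. Let $Y=\Sigma^{1/2}G+N$ and
$Y'=Y+\Sigma^{1/2}G'$, where $G'$ is an independent copy of $G$. The density $q$ of
$Y$ is smooth and positive. Differentiating the convolution gives
\[
 -\Sigma^{1/2}\nabla\log q(y)=\E[G\mid Y=y].
\]
Given $Y'=y$, the density of $G'$ relative to the standard Gaussian is
proportional to $x\mapsto q(y-\Sigma^{1/2}x)$. The logarithmic Sobolev inequality
\citep{gross} states that a law $\nu$ with density $f$ relative to the standard
Gaussian satisfies $\E_\nu[\log f]\le\frac12\E_\nu\|\nabla\log f\|^2$. Following
\citet{aras}, we apply it to the posterior and average over $Y'$:
\begin{equation}\label{eq:lsi}
 I(G';Y')\le\tfrac12\E\|\Sigma^{1/2}\nabla\log q(Y)\|^2=\tfrac12j(\Sigma).
\end{equation}
By the identity in \eqref{eq:sub},
$\sI((2\Sigma)^{1/2}G)\le\sI(\Sigma^{1/2}G)+j(\Sigma)/2$. Taking suprema proves the
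second claim. If $\Lambda=\Lambda(p)$ is finite, iterating that claim gives
\[
 \sC(p)/2\le\sC(p)-\sC(2^{-\Lambda}p)\le\Lambda\,\sJ(p)/2,
\]
which proves the third. \qed

\subsection{Proof of Table~\ref{tab}}\label{app:table}

Let $0<s\le1$ and $Y=N+sG$. Since $\sJ\le2\sC$, it suffices to bound $\sI(sG)$ from
above and $j(s^2)$ from below.

\paragraph{Finite Fisher information.}
The argument for \eqref{eq:lsi}, with the density of $N$ in place of $q$, gives
$\sI(sG)\le s^2\sF(N)/2$. Fisher information decreases under convolution, so every
noise satisfies
\begin{equation}\label{eq:jlow}
 j(s^2)=s^2\sF(N+sG)\ge s^2\sF(N+G),\qquad\text{with }\sF(N+G)>0.
\end{equation}

\paragraph{Lower bounds from an edge.}
Suppose $N\ge a$ almost surely. On the event $\{Y\le a-s\}$ we have $G\le-1$. Hence
\[
 j(s^2)\ge\Pr(Y\le a-s)\ge\Pr(N\le a+s)\Pr(G\le-2).
\]
This is of order $s$ for uniform noise and of order $s^\alpha$ for Gamma noise.

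\paragraph{Uniform noise.}
Here $\sI(sG)$ equals the differential entropy of $Y$. We bound it by the
cross-entropy with the density $(1+s)^{-1}\exp(-2(|y|-\frac12)_+/s)$. Since
$\E[(|N+x|-\frac12)_+]\le x^2/2$ for every $x$, we get
$\sI(sG)\le\log(1+s)+s\le2s$. This argument is valid for all $s>0$.

\paragraph{Gamma noise.}
Let $N$ have density $x^{\alpha-1}e^{-x}/c_\alpha$ on $(0,\infty)$. Centering $N$
does not change $\sC$ or $\sJ$. Put
\[
 \psi(y)=y-(\alpha-1)\log\max\{y,s\}+2(-y)_+/s .
\]
Splitting the integral at $0$ and $s$ gives $\int e^{-\psi}\le c_\alpha+2s^\alpha$.
The entropy of $Y$ is at most $\log\int e^{-\psi}+\E[\psi(Y)]$, and the entropy of
$N$ is $\log c_\alpha+\E[N]-(\alpha-1)\E[\log N]$. Subtracting,
\[
 \sI(sG)\le\frac{2s^\alpha}{c_\alpha}+\frac2s\E[(-Y)_+]+\E|F(N/s)|,
 \qquad F(x)\defined\E\Big[\log\frac{\max\{x+G,1\}}{x}\Big].
\]
The middle term is at most $2\E[|G|\,\ind\{N\le s|G|\}]=O(s^\alpha)$. For $x\le2$ we
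have $|F(x)|=O(1+|\log x|)$. For $x>2$ we have $|F(x)|=O(x^{-2})$. Indeed, on
$\{|G|\le x/2\}$ the linear term of $\log(1+G/x)$ cancels by symmetry, and the
complement is a Gaussian tail. Since $0<\alpha<2$,
\[
 \E|F(N/s)|\le\frac{s^\alpha}{c_\alpha}\int_0^\infty|F(x)|\,x^{\alpha-1}dx=O(s^\alpha).
\]
Thus $\sI(sG)=O(s^\alpha)$. \qed

\section{Proofs for Section~\ref{sec:bounds}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, let
$L=rT$. Fix $\Sigma\succ0$ with $\tr\Sigma<p$ and $Lj>2\tau$, where $j=j(\Sigma)$.

\paragraph{The instance.}
A data point $Z=(\xi_1,\dots,\xi_L)$ consists of independent standard Gaussian
vectors in $\R^k$, one for each pair of a step and a block. Let $\mathcal W=\R^d$.
The blocks of $g_t(w,Z)$ are $-(m\sqrt n/\eta)\Sigma^{1/2}\xi_l$, where $l$ runs over
the $r$ indices of step $t$. Then $V_t=rm^2n\tr\Sigma/\eta^2<v$. The blocks of the
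increments $(W_t-W_{t-1})/m$ are
\[
 Y_l=\Sigma^{1/2}G_l+N^{(l)},\qquad G_l=\frac1{\sqrt n}\sum_{i=1}^n\xi_{i,l},
\]
where the $N^{(l)}$ are independent copies of $N$. The output is
$W=(Y_1,\dots,Y_L)$.

Let $P$ be the law of $(\xi_{1,1},Y_1)$, and let $Q$ be the product of its
marginals. For every $i$, the pair $(Z_i,W)$ has law $P^{\otimes L}$ and the pair
$(Z_i',W)$ has law $Q^{\otimes L}$. Taking $\ell$ to be the indicator of an optimal
test gives $\gen=\TV(P^{\otimes L},Q^{\otimes L})$.

\paragraph{Truncation.}
We now drop the subscripts. For $x\ge0$ we have
$x\,\ind\{x>\tau\}\le3e^{x/4-\tau/8}$. Also
$\E[e^{\|G\|^2/4}]=2^{k/2}\le e^{3k/8}$. Hence
\[
 \E\big[\|G\|^2\,\ind\{\|G\|^2>\tau\}\big]\le3/L\le j/2 .
\]
By Jensen's inequality for $x\mapsto e^{\|x\|^2/4}$, the same bound holds with
$\E[G\mid Y]$ in place of $G$. Let $\phi(Y)=\E[G\mid Y]$ if this vector has squared
norm at most $\tau$, and let $\phi(Y)=0$ otherwise. Put
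$\bar j=\E\|\phi(Y)\|^2$. Then
\begin{equation}\label{eq:trunc}
 \bar j\ge j/2,\qquad
 \E\langle G,\phi(Y)\rangle^2\le\tau\bar j+\tau j/2\le2\tau\bar j .
\end{equation}

\paragraph{The test function.}
Let $\lambda=\min\{1,\sqrt{Lj/(12n)}\}$ and $\theta=1/(3\lambda\sqrt n)$. The side
conditions give $\theta^2\tau\le1$, and so
$\theta\tau/\sqrt n\le\sqrt{\tau/n}\le1/4$. In \eqref{eq:var} take
$u(\xi,y)=\sin(\theta\langle\xi,\phi(y)\rangle)$. Then $\E_Q[u]=0$ and
$\E_Q[u^2]\le\theta^2\bar j$.

Under $P$ we can write $\xi=G/\sqrt n+\sqrt{1-1/n}\,G'$, with $G'$ a standard
Gaussian independent of $(G,Y)$. Integrating out $G'$ gives
\[
 \E_P[u]=\E\Big[\omega(Y)\sin\frac{\theta\langle G,\phi(Y)\rangle}{\sqrt n}\Big],
 \qquad\omega(Y)=e^{-\theta^2(1-1/n)\|\phi(Y)\|^2/2}\in[e^{-1/2},1].
\]
We use $\sin x\ge x-x^2/2$, the identity
$\E[\langle G,\phi(Y)\rangle\mid Y]=\|\phi(Y)\|^2$, and \eqref{eq:trunc}:
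\[
 \E_P[u]\ge\frac{\theta\bar j}{\sqrt n}\Big(e^{-1/2}-\frac{\theta\tau}{\sqrt n}\Big)
 \ge\frac{\theta\bar j}{3\sqrt n}.
\]
It follows that
\[
 \Dl(P\|Q)\ge\frac{\theta\bar j}{3\sqrt n}-\frac{\lambda\theta^2\bar j}{2}
 =\frac{\bar j}{18\lambda n}\ge\frac{j}{36\lambda n}\ge\frac{\lambda}{3L}.
\]
Lemma~\ref{lem:chain}(ii) gives
$\gen\ge\lambda/15\ge\frac1{52}\min\{1,\sqrt{Lj/n}\}$. Letting $j$ approach $\sJ(p)$
proves the lower bound.

\paragraph{The last iterate.}
Write $x_t(z)=-\eta g_t(\cdot,z)$ for the directions above. Let
$U_t=\frac1n\sum_ix_t(Z_i)+mN_t$ be the $t$-th increment. For $R$ a power of two,
partition the cube $\mathcal K=[-R,R)^d$ into dyadic cells of side $1/R$. Let $c(y)$
be the cell containing $y$, with one extra symbol for $y\notin\mathcal K$. These
partitions are nested and generate the Borel sets. Replacing each $U_t$ by $c(U_t)$
therefore changes the total variation above by $o(1)$ as $R\to\infty$.

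We store the past cells in the position of the iterate. For every word $h$ of at
most $T-1$ cells, choose a point $w_h\in\R^d$. Choose these points so that the
cubes $w_h+\mathcal K$ are disjoint and avoid a neighborhood of $W_0=0$. Define
\[
 \eta\,g(w,z)=
 \begin{cases}
 w-w_\emptyset-x_1(z),&w\text{ in that neighborhood},\\
 w-w_{hc(y)}-x_{|h|+2}(z),&w=w_h+y,\ y\in\mathcal K,\ |h|\le T-2,\\
 0,&\text{otherwise}.
 \end{cases}
\]
On each piece this is the gradient of a quadratic. As long as
$U_1,\dots,U_{t-1}\in\mathcal K$, induction gives
$W_t=w_{c(U_1)\cdots c(U_{t-1})}+U_t$. So $W_T$ determines all the cells $c(U_t)$,
outside an event of probability $o(1)$. That event changes the gap by $o(1)$. It
also changes $V_t$ by $o(1)$, since $\max_t\|x_t(Z_i)-x_t(Z_i')\|^2$ is integrable.
The original instance had $V_t<v$, so the new one is admissible for large $R$.
Letting $R\to\infty$ completes the proof. \qed

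\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

\paragraph{Leaving one point out.}
For $a\in\mathcal G^n$, let $Q_a$ be the law of \eqref{eq:mac} with deterministic
inputs $a$. Let $Q_a^{-i}$ be the same law with $B_i$ set to zero. Then
$Q_a\ge(1-\gamma)Q_a^{-i}$, so $Q_a^{-i}\ll Q_a$.

Let $W^{-i}$ be the output when index $i$ is deleted from every mini-batch. It is
independent of $(Z_i,Z_i')$, so $\ell(W^{-i},Z_i')-\ell(W^{-i},Z_i)$ has mean zero.
This difference lies in $[-1,1]$. Hence the $i$-th term of the gap is at most twice
the expected total variation between the laws of $W^{-i}$ and $W$ given $S$. We
apply Lemma~\ref{lem:chain}(i), given $S$, to $W_0$ followed by the noisy updates.
Averaging over $i$,
\begin{equation}\label{eq:loo}
 |\gen|\le\lambda+8T\sup_{a\in\mathcal G^n}\frac1n\sum_{i=1}^n\Dl(Q_a^{-i}\|Q_a).
\end{equation}

\paragraph{From fixed inputs to independent inputs.}
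Fix $a$. Write $B_j=\max\{B_j',E_j\}$ with independent variables
$B_j'\sim\mathrm{Bernoulli}(\gamma/2)$ and
$E_j\sim\mathrm{Bernoulli}(\gamma/(2-\gamma))$. Note that $\Pr(E_j=0)\ge2/3$.

Fix $i$ and condition on $(E_j)_{j\ne i}$. Let $R_0$ be the law of
$N_1-\frac\eta{mb}\sum_{j\ne i}B_j'(1-E_j)a_j$. Let $R_1$ be its translate by
$-\frac\eta{mb}a_i$, and let $R_s=(1-s)R_0+sR_1$. Under this conditioning,
$Q_a^{-i}$ and $Q_a$ become a common translate of $R_0$ and $R_\gamma$. Joint
convexity gives
\[
 \Dl(Q_a^{-i}\|Q_a)\le\E[\Dl(R_0\|R_\gamma)].
\]
We have $R_0-R_\gamma=2(R_0-R_{\gamma/2})$ and $R_\gamma\ge\frac23R_{\gamma/2}$. So
for any $|u|\le1$,
\[
 \int u\,d(R_0-R_\gamma)-\frac\lambda2\int u^2dR_\gamma
 \le6\bigg[\int\frac u3\,d(R_0-R_{\gamma/2})
 -\frac\lambda2\int\Big(\frac u3\Big)^2dR_{\gamma/2}\bigg].
\]
Hence $\Dl(R_0\|R_\gamma)\le6\Dl(R_0\|R_{\gamma/2})$.

For a fixed value of the whole vector $E$, consider the independent inputs
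$X_j^E=\frac{1+\varepsilon_j}2(1-E_j)a_j\in\mathcal G$, and call the channel output
$Y^E$. Suppose $E_i=0$. Then $Y^E$ has law $R_{\gamma/2}$, and its two conditional
laws given $\varepsilon_i$ are $R_0$ and $R_\gamma$. These differ from
$R_{\gamma/2}$ by opposite signed measures, so
$I_\lambda(X_i^E;Y^E)=\Dl(R_0\|R_{\gamma/2})$. Both sides vanish if $a_i=0$. Since
$E_i$ is independent of the other $E_j$, we conclude that
\[
 \Dl(Q_a^{-i}\|Q_a)\le9\,\E_E\big[I_\lambda(X_i^E;Y^E)\big].
\]
Averaging over $i$ and using \eqref{eq:loo} gives
$|\gen|\le\lambda+72\,T\,\sH(\lambda)$ for every $\lambda$. Together with
$|\gen|\le1$, this proves the upper bound.

\paragraph{Lower bound.}
Assume $\Gamma>0$ and set $\lambda=\Gamma/2$. By the definition of $\Gamma$,
$T\,\sH(\lambda)\ge\lambda$. Choose input laws $\nu_1,\dots,\nu_n$ with
$\frac1n\sum_iI_\lambda(X_i;Y)\ge\lambda/(3T)$.

For shifts $s=(s_1,\dots,s_T)$, let $Z_i=(i,X_{i,1},\dots,X_{i,T})$. The entries
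are independent, with $X_{i,t}\sim\nu_{i+s_t}$ and indices read modulo $n$. Let
$g_t(w,Z_i)=X_{i,t}$ and $\mathcal W=\R^d$. The output is the sequence of
increments $Y_t=(W_t-W_{t-1})/m$. The loss can read $i$ from $Z_i$ and apply an
optimal test for that index. The gap is then the average over $i$ of the total
variation between the laws of $(Z_i,Y^T)$ and $(Z_i',Y^T)$.

Now draw the $s_t$ independently and uniformly. For each $i$, the expectation of
this total variation is $\TV(P^{\otimes T},Q^{\otimes T})$. Here $P$ is the law of
$(s_1,X_{i,1},Y_1)$, and $Q$ is obtained by redrawing $X_{i,1}$ given $s_1$. The
channel is symmetric in its inputs, so
$\Dl(P\|Q)=\frac1n\sum_jI_\lambda(X_j;Y)\ge\lambda/(3T)$. By
Lemma~\ref{lem:chain}(ii), the expected gap is at least $\lambda/15=\Gamma/30$.
Some fixed $s$ achieves this value. If the $\nu_i$ are equal, the shifts and the
label $i$ can be dropped, and the data are i.i.d. \qed

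\section{Proofs for Section~\ref{sec:apps}}

\subsection{Proof of Proposition~\ref{prop:fisher}}\label{app:fisher}

Here $p=\eta^2v/(m^2nd)$ is of order $1/n$. Theorem~\ref{thm:upper} gives
$T^*(n)=\Omega(n/\sC(p))$. Take $T=\lceil n/(d\,\sJ(p))\rceil$. By
\eqref{eq:jlow}, $T=O(n^2)$, so $\tau=O(\log n)$. The side conditions of
Theorem~\ref{thm:lower} therefore hold for large $n$, and $T^*(n)\le T$. The three
$\Theta$ statements now follow from the second column of Table~\ref{tab}.

Fisher information is lower semicontinuous under weak convergence. If
$\sF(N)=\infty$, then $\sF(N+sG)\to\infty$ as $s\to0$. Hence $\sJ(p)/p\to\infty$,
and $T=o(n^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:batch}}\label{app:batch}

Let $\beta=\rho/b$ and $s=\beta\sqrt b$. Then $\beta\le s\le1/4$, $Ts\ge1$, and
$T\gamma s/n=\rho T\sqrt b/n^2$.

\paragraph{Upper bound.}
We use \eqref{eq:loo}. After a translation, $Q_a$ is the law of $N+U$, where
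$U=\sum_i(B_i-\gamma)x_i$ and $|x_i|\le\beta$. Its density is $q(y)=\Pr(F_y)$, with
$F_y=\{|y-U|\le\frac12\}$. The density of $Q_a^{-i}$ is
$q_i(y)=\Pr(F_y\mid B_i=0)$. Since $h_\lambda(x)\le x^2/(2\lambda)$,
\[
 \sum_i\Dl(Q_a^{-i}\|Q_a)\le\frac1{2\lambda}\int_{q>0}\Phi(y)\,dy,
 \qquad\Phi\defined\frac1q\sum_i(q_i-q)^2 .
\]
The variables $e_i=(B_i-\gamma)/\sqrt{\gamma(1-\gamma)}$ are centered and
orthonormal, and $q-q_i=\sqrt{\gamma/(1-\gamma)}\,\E[e_i\ind_{F_y}]$. Bessel's
inequality gives $\Phi\le2\gamma(1-q)$. Since $0\le q_i\le2q$, we also have
$\Phi\le nq$.

The interval $[-\frac12,\frac12]$ contributes at most
$2\gamma\,\E|U|\le2\gamma s$ to the integral. Next, $e^x\le1+x+x^2$ for $|x|\le1$,
so $\E[e^{\pm U/s}]\le e$. Hence $q(y)\le e^{1-x/s}$ when $|y|=\frac12+x$. The rest
of the line contributes at most
\[
 2\int_0^\infty\min\{2\gamma,\,ne^{1-x/s}\}\,dx=O(\gamma s\log n),
\]
where we used $\gamma\ge1/n$. Thus
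$|\gen|\le\lambda+O(T\gamma s\log n/(n\lambda))$. Optimizing over $\lambda$ proves
the upper bound.

\paragraph{Lower bound.}
Let a data point consist of $T$ independent signs, and let $g_t$ be $-K$ times the
$t$-th sign. Start at $W_0=0$ and use stochastic rounding with $\Delta=m$. In one
step, the update before rounding is $m(U+N)$, where
$U=\beta\sum_iB_i\varepsilon_i$ and $\E[U^2]=s^2$. The iterates reveal
\[
 R=\mathrm{sign}(U+N)\,\ind\{|U+N|>\tfrac12\}.
\]
The conditional mean $\E[R\mid U]$ is $U$ clipped to $[-1,1]$, and
$\E[R^2]\le\E|U|\le s$. Let $U'$ be $U$ without its first term. By monotonicity of
clipping and Chebyshev's inequality,
\[
 \E[\varepsilon_1R]\ge\gamma\beta\Pr(|U'|\le3/4)\ge\gamma\beta/2 .
\]
Put $\lambda=\min\{1,\frac12\sqrt{T\gamma s/n}\}$ and
$\theta=\gamma\beta/(2\lambda s)$. The condition $Ts\ge1$ ensures that
$\theta\le1$. The test function $u=\theta\varepsilon_1R$ in \eqref{eq:var} gives
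\[
 I_\lambda(\varepsilon_1;R)\ge\frac{\theta\gamma\beta}2-\frac{\lambda\theta^2s}2
 =\frac{\gamma s}{8\lambda n}\ge\frac{\lambda}{2T}.
\]
The pairs $(\varepsilon_1,R)$ are i.i.d.\ across steps. Taking $\ell$ to be the
indicator of an optimal test, Lemma~\ref{lem:chain}(ii) gives
$\gen\ge\lambda/15$. This argument does not use $\gamma\le1/2$, so it also covers
$b=n$. \qed

\end{document}
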